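# How to Learn Privately by Perturbing the Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A *perturbed empirical risk minimizer* (pERM) attaches a random penalty to each hypothesis before seeing any data, and then exactly minimizes loss plus penalty. Neel, Roth and Wu singled out these algorithms in order to prove a computational barrier. We ask what they can learn when computation is free.

We show that they can learn everything that is privately learnable, once the class is enlarged by hypotheses that add no new labeling of any $n$ points. For every class of Littlestone dimension $d$, finite or infinite, we construct an $(\varepsilon,\delta)$-differentially private pERM whose excess empirical risk is always
$$O\left(\frac{d^2\log n+d\log(1/\delta)}{\varepsilon n}\right).$$
We prove a matching lower bound for large $n$, which allows arbitrarily correlated and unbounded penalties. The hard class is that of linear equations over a finite field, for which a private learner of a different form does better by a factor of $d$. Finally, we show that the enlargement is needed already in Littlestone dimension two.

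## 1 Introduction

One of the oldest ways to make a learning algorithm differentially private is to leave the optimizer alone and add noise to its objective. Objective perturbation for convex problems works this way [CMS11]. So do report-noisy-min, the exponential mechanism learner [KLNRS08], and the separator-based algorithm of Neel, Roth and Wu [NRW19], who named the whole family *perturbed empirical risk minimizers*. Each of these methods needs something from the problem: convexity, a small hypothesis class, or a small separator set.

Private learning itself needs much less. A binary class is privately learnable exactly when its Littlestone dimension is finite [ALMM19, BLM20]. But the learners that achieve this generality are of a different kind. They derive candidate hypotheses, or weights on hypotheses, from pieces of the dataset, and then combine them privately.

Is that extra dependence on the data necessary? Or does every privately learnable class admit one random regularizer, drawn in advance, that makes plain risk minimization private? We ask two things:

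1. Which classes can be learned by a private pERM, if running time is no concern?
2. How much accuracy is lost by insisting on an algorithm of this form?

### 1.1 Overview of Our Results

#### 1.1.1 Definitions

A pERM over a class $\mathcal G$ draws a vector $Z\in\mathbb R^{\mathcal G}$ independently of the data, and outputs a $g\in\mathcal G$ that minimizes its number of errors plus $Z_g$. The distribution of $Z$ is unrestricted.

The *$k$-closure* of a class $\mathcal H$ consists of the functions that agree with some member of $\mathcal H$ on every set of at most $k$ points. For example, the closure of the point functions on a large domain adds only the zero function. When $k\ge n$, passing to the closure changes neither the labelings available on a dataset of size $n$ nor the optimal value of any weighted learning problem on it.

#### 1.1.2 Learning by Perturbation

Our first result is a private pERM over the closure of any class of Littlestone dimension $d$, with the error stated in the abstract (Theorems 1 and 2). The bound holds with probability one, on arbitrarily labeled data. Thus every privately learnable class is learnable by perturbation.

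The penalty has a simple form. Each hypothesis receives a *rank* between $0$ and $d$, which measures how hard it is to single out with $k$ examples. We give it a bonus proportional to its rank and add bounded independent noise. Privacy follows because, on any pair of neighboring datasets, only a short list of hypotheses can win.

For finite domains, a data-independent rounding step returns the output to $\mathcal H$. The same perturbation also gives a follow-the-perturbed-leader algorithm with regret $O(d\sqrt{T\log T})$ over the closure of any Littlestone class.

#### 1.1.3 The Cost of Perturbation

Our second result is that the quadratic dependence on $d$ is real (Theorem 3). For linear equations in $d$ unknowns over a large finite field, no pERM over the closure does better. In particular, for large $n\ge(d/\varepsilon)^3$ and $n^{-d}\le\delta\le1/n$, the optimal pERM error, in the worst case over classes of dimension $d$, is
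$$\Theta\left(\frac{d^2\log n}{\varepsilon n}\right).$$
For the same hard class, a private learner with the same set of outputs achieves error $O(d\log(1/\delta)/(\varepsilon n))$ (Theorem 4). So for inverse polynomial $\delta$, the pERM form alone costs a factor of $d$.

The barrier of [NRW19] bounds the magnitude of the perturbation, and only for oracle-efficient algorithms. Our lower bound is on the error itself, and makes no assumption on running time or magnitude.

#### 1.1.4 A Barrier Without the Closure

Finally, the added hypotheses cannot be dispensed with. There are classes of size $N$ and Littlestone dimension at most two on which a pERM over the class itself has error $\Omega(\min\{1,\log N/(\varepsilon n)\})$, which is no better than the exponential mechanism (Theorem 5).

### 1.2 Additional Related Work

Earlier private pERMs for non-convex problems rely on a separator set [NRW19], a discrete or Lipschitz parameter space [NRVW20], or separation under a base measure [BS25]. To our knowledge, none was known under finite Littlestone dimension alone. Related questions about the universality of regularization have been studied without privacy [SST11, ADDST24].

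For unrestricted private learners, the dependence of the sample complexity on $d$ has fallen from doubly exponential [BLM20] to $\tilde O(d^6)$ [GGKM21], $\tilde O(d^5)$ [Lyu25], and nearly linear [MY26]. Dharangutte and Sanyal [DS27] characterize it for each class. We do not improve these bounds. Theorem 3 shows that a pERM over the closure cannot match the best of them.

The $k$-closure comes from query learning [BCGS02]. Chase and Freitag [CF20] observed that it preserves Littlestone dimension. The counting step in Lemma 4 is their argument for equivalence queries, and a similar covering underlies the irreducibility method [GGKM21, Lyu25]. Our rank is a bounded version of Cantor–Bendixson rank, and is close to recursive teaching [ZLHZ11]. What we add is a single ranking, fixed before the data, under which every version space has few members of top rank.

The benchmark in Theorem 4 uses a subsampling form of the exponential mechanism, in the spirit of the parity learner of [KLNRS08] and of [DS27]. We do not claim that technique as new.

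## 2 Preliminaries

### 2.1 Differential Privacy Tools

A dataset $S$ consists of $n$ examples $(x,y)\in\mathcal X\times\{0,1\}$. Two datasets are neighbors if they differ in one example. Throughout, $0<\varepsilon\le1$ and $0<\delta<1$.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in\Omega]\le e^\varepsilon\Pr[\mathcal A(S')\in\Omega]+\delta$ for all neighbors $S,S'$ and all events $\Omega$.

Our lower bounds use group privacy in the following form.

**Lemma 1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private. Let $S,S'$ be datasets that differ in at most $a$ examples, and let $z$ be an example. These may be jointly random, independently of the coins of $\mathcal A$. Suppose $\mathcal A(S')$ classifies $z$ correctly with probability at least $1/4$, and $\mathcal A(S)$ does so with probability at most $q$. Then*
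$$a\ge\frac1\varepsilon\ln\frac1{4(q+\delta/\varepsilon)}.$$

*Proof.* Applying Definition 1 $a$ times gives $\Pr[\mathcal A(S')\in\Omega]\le e^{a\varepsilon}(\Pr[\mathcal A(S)\in\Omega]+\delta/\varepsilon)$ for fixed $S,S'$. Take $\Omega$ to be the hypotheses that are correct on $z$, and average. ∎

### 2.2 Littlestone Dimension and Closures

For $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, write $\mathcal H_{x\to y}=\{h\in\mathcal H:h(x)=y\}$. The Littlestone dimension is defined recursively. The empty class has dimension $-1$, a nonempty class has dimension at least $0$, and $\mathrm{Ldim}(\mathcal H)\ge r+1$ if for some $x$ both $\mathcal H_{x\to0}$ and $\mathcal H_{x\to1}$ have dimension at least $r$. It equals the optimal mistake bound in realizable online learning, and is at least the VC dimension [Lit88].

**Definition 2.** The *$k$-closure* $\mathrm{cl}_k(\mathcal H)$ is the set of $g\in\{0,1\}^{\mathcal X}$ such that for every $A\subseteq\mathcal X$ with $|A|\le k$, some $h\in\mathcal H$ agrees with $g$ on $A$.

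**Lemma 2** ([CF20]). *If $\mathrm{Ldim}(\mathcal H)=d<k$, then $\mathrm{Ldim}(\mathrm{cl}_k(\mathcal H))=d$.*

*Proof.* Each path in a mistake tree of depth $d+1$ labels at most $k$ points. So any such tree shattered by the closure is shattered by $\mathcal H$. ∎

### 2.3 Learning and Perturbed Empirical Risk Minimizers

Let $L_S(g)$ be the number of examples in $S$ that $g$ misclassifies.

**Definition 3.** An algorithm is an *$(\alpha,\beta)$-minimizer* for $\mathcal H$ if on every dataset $S$, with probability at least $1-\beta$, its output $g$ satisfies $L_S(g)\le\min_{h\in\mathcal H}L_S(h)+\alpha n$.

We call an algorithm *$\alpha$-accurate* if at least one of the following holds:

- It is an $(\alpha,1/2)$-minimizer.
- Given $n$ independent examples from any distribution realizable by $\mathcal H$, it has population error at most $\alpha$ with probability at least $1/2$.

**Definition 4** (after [NRW19]). A *pERM over $\mathcal G$* draws $Z\in\mathbb R^{\mathcal G}$ from a distribution that does not depend on $S$, and outputs an element of $\arg\min_{g\in\mathcal G}(L_S(g)+Z_g)$.

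The distribution may depend on $n$, $\varepsilon$, $\delta$ and the class. Our lower bounds allow any tie-breaking rule. The statistical query minimization problem of [NRW19] is the special case in which every label is $0$.

## 3 A Private pERM for Every Littlestone Class

Fix a class $\mathcal H$ of Littlestone dimension $d\ge1$ and an integer $k\ge d+1$.

For intuition, consider point functions on an infinite domain. All but finitely many of them look like the zero function on a given dataset. If the zero function receives a bonus larger than the range of the noise, it beats all of these at once. Only the functions supported on the data remain, and report-noisy-min can choose among them. We now build such a hierarchy in general.

### 3.1 Ranking the Hypotheses

For a class $\mathcal G$, let $D(\mathcal G)$ be the set of functions that $k$ points cannot distinguish from the rest of $\mathcal G$:
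$$D(\mathcal G)=\{g\in\{0,1\}^{\mathcal X}:\text{for every }|A|\le k,\text{ some }h\in\mathcal G\setminus\{g\}\text{ agrees with }g\text{ on }A\}.$$
Set $\mathcal G_0=\mathrm{cl}_k(\mathcal H)$ and $\mathcal G_{r+1}=D(\mathcal G_r)$. Definition 2 gives $\mathcal G_1\subseteq\mathcal G_0$. This is the step that needs the closure. Since $D$ is monotone, it follows that $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$. The *rank* of $g\in\mathcal G_0$ is the largest $r$ with $g\in\mathcal G_r$.

**Lemma 3.** *Every rank is at most $d$.*

*Proof.* Let $\mathcal H[g,A]$ be the set of members of $\mathcal H$ that agree with $g$ on $A$. We show by induction on $r\le k$ that
$$g\in\mathcal G_r\ \text{ and }\ |A|\le k-r\quad\Longrightarrow\quad\mathrm{Ldim}(\mathcal H[g,A])\ge r.$$
For $r=0$ this is Definition 2.

Now let $g\in\mathcal G_{r+1}$ and $|A|\le k-r-1$. Some $h\in\mathcal G_r\setminus\{g\}$ agrees with $g$ on $A$. Choose $x$ with $h(x)\ne g(x)$. The point $x$ splits $\mathcal H[g,A]$ into $\mathcal H[g,A\cup\{x\}]$ and $\mathcal H[h,A\cup\{x\}]$. Both $g$ and $h$ lie in $\mathcal G_r$, so both parts have dimension at least $r$. This completes the induction.

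Taking $A=\emptyset$ and $r=d+1$ shows that $\mathcal G_{d+1}$ is empty. ∎

**Lemma 4.** *Fix any labeling of any set of points. Among the members of $\mathcal G_0$ consistent with it, at most $(k+1)^d$ have the highest rank.*

*Proof.* Let $\mathcal T$ be the set of these members, and let $r$ be their rank. We show by induction on $i$ that every $\mathcal U\subseteq\mathcal T$ of dimension at most $i$ has at most $(k+1)^i$ elements. By Lemma 2 this suffices. The case $i=0$ is immediate.

Let $i\ge1$ and let $\mathcal U$ be nonempty. For each $x$, let $g(x)$ be a label $y$ that maximizes $\mathrm{Ldim}(\mathcal U_{x\to y})$. Then for every $x$, the members of $\mathcal U$ that disagree with $g$ at $x$ form a class of dimension at most $i-1$.

The function $g$ is consistent with the fixed labeling, because every member of $\mathcal U$ is. By maximality of $r$, we have $g\notin\mathcal G_{r+1}=D(\mathcal G_r)$. Hence there is a set of at most $k$ points such that every member of $\mathcal G_r\setminus\{g\}$ disagrees with $g$ on one of them. So $\mathcal U\setminus\{g\}$ is covered by $k$ subclasses of dimension at most $i-1$, and
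$$|\mathcal U|\le1+k(k+1)^{i-1}\le(k+1)^i.\qquad∎$$

### 3.2 The Algorithm

> **Report Rank-Perturbed Min (RRPM)**
>
> **Given:** A class $\mathcal H$ of Littlestone dimension $d$, integers $n$ and $k\ge d+1$, and privacy parameters $\varepsilon,\delta$.
>
> **Input:** A dataset $S$ of size at most $n$.
>
> **Output:** A hypothesis in $\mathcal G_0=\mathrm{cl}_k(\mathcal H)$.
>
> 1. Set $\Lambda=((n+1)(k+1))^d$ and $\tau=\frac2\varepsilon\ln\frac{4\Lambda}\delta$.
> 2. For each $g\in\mathcal G_0$, independently draw $\xi_g$ from the exponential distribution with mean $2/\varepsilon$, conditioned on $\xi_g\le\tau$.
> 3. Set $Z_g=-(\tau+2)\,\mathrm{rank}(g)-\xi_g$.
> 4. Output $\arg\min_{g\in\mathcal G_0}(L_S(g)+Z_g)$.

The privacy proof will show that the minimizer exists and depends on only finitely many of the $\xi_g$, even if $\mathcal G_0$ is infinite. Ties have probability zero. We begin with accuracy.

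**Theorem 1.** *RRPM is an $(\alpha,0)$-minimizer for $\mathcal H$ with*
$$\alpha=\frac{(d+1)(\tau+2)}n=O\left(\frac{d^2\log(nk)+d\log(1/\delta)}{\varepsilon n}\right).$$

*Proof.* By Lemma 3, every $Z_g$ lies in $[-(d+1)(\tau+2),0]$. Compare the output with the best member of $\mathcal H\subseteq\mathcal G_0$. ∎

**Theorem 2.** *RRPM is $(\varepsilon,\delta)$-differentially private. The same guarantee holds for adding or removing one example.*

*Proof.* Let $S$ and $S'$ each arise from a common dataset $S_0$ by adding at most one example. By Lemma 2 and the Sauer–Shelah lemma, $\mathcal G_0$ induces at most $(n+1)^d$ labelings of the points of $S_0$. For each labeling, take the consistent hypotheses of highest rank, and let $\mathcal C$ be the union of these sets. Lemma 4 gives $|\mathcal C|\le\Lambda$.

Consider any $g\notin\mathcal C$. Some $g'\in\mathcal C$ of strictly higher rank agrees with $g$ on $S_0$. Whatever the noise,
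$$L_S(g')\le L_S(g)+1\qquad\text{and}\qquad Z_{g'}\le Z_g-2.$$
The same holds for $S'$. So on both datasets, RRPM is the same as minimizing over the one finite list $\mathcal C$.

Suppose first that the variables $(\xi_g)_{g\in\mathcal C}$ are unconditioned exponentials, and that we minimize over $\mathcal C$. Fix all of them except $\xi_g$. Then $g$ wins when $\xi_g$ exceeds a threshold, and this threshold moves by at most $2$ between $S$ and $S'$. Since $\Pr[\xi_g>t]\le e^\varepsilon\Pr[\xi_g>t+2]$ for all $t$, the two output distributions are within a factor of $e^\varepsilon$.

Conditioning changes the joint law of $(\xi_g)_{g\in\mathcal C}$ by at most $\Lambda e^{-\varepsilon\tau/2}=\delta/4$ in total variation. Therefore
$$\Pr[\mathrm{RRPM}(S)\in\Omega]\le e^\varepsilon\left(\Pr[\mathrm{RRPM}(S')\in\Omega]+\tfrac\delta4\right)+\tfrac\delta4\le e^\varepsilon\Pr[\mathrm{RRPM}(S')\in\Omega]+\delta.\qquad∎$$

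### 3.3 Consequences

The closure has VC dimension at most $d$. Under the usual measurability conditions, uniform convergence therefore makes RRPM an agnostic PAC learner. Since privately PAC learnable classes have finite Littlestone dimension [ALMM19], RRPM learns all of them. We record two further consequences.

**Corollary 1.** *Let $\mathcal X$ be finite and $k=n>d$. There is a data-independent randomized map from $\mathcal G_0$ to $\mathcal H$ that increases expected empirical risk by $O(d\log n/n)$. Applied after RRPM, it gives a proper private learner whose expected error obeys the asymptotic bound of Theorem 1.*

*Proof.* Fix $g\in\mathcal G_0$ and a distribution $P$ on $\mathcal X$. The sets $\{x:h(x)\ne g(x)\}$, for $h\in\mathcal H$, have VC dimension at most $d$. By the epsilon-net theorem [HW87], some $n$ points meet every such set of mass greater than $\eta=O(d\log n/n)$. A member of $\mathcal H$ that agrees with $g$ on those points thus disagrees with it on mass at most $\eta$.

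By the minimax theorem, there is a distribution on $\mathcal H$ that disagrees with $g$ at each point with probability at most $\eta$. Map $g$ to a sample from this distribution. ∎

**Corollary 2.** *On any fixed sequence of $T\ge2$ examples, predicting with RRPM run on the past examples has expected regret $O(d\sqrt{T\log T})$ against $\mathcal H$, for suitable parameters.*

*Proof.* By the be-the-leader lemma [KV05], an algorithm that also saw the current example would have expected regret at most the range of $Z$. By Theorem 2, omitting that example costs at most $e^\varepsilon-1+\delta$ per round. Take $n=T$, $k=d+1$, $\delta=1/T$ and $\varepsilon=d\sqrt{\log T/T}$. If this exceeds $1$, the claim is trivial. ∎

## 4 A Matching Lower Bound

### 4.1 Linear Equations

Let $p$ be prime. We read a point $x=(a,b)$ of $V=\mathbb F_p^d\times\mathbb F_p$ as the equation $\langle a,\theta\rangle=b$. The class $\mathrm{Lin}_{d,p}$ has one hypothesis for each $\theta\in\mathbb F_p^d$, which labels $x$ with $1$ exactly when $\theta$ satisfies it.

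This class shatters $d$ points. It can also be learned with $d$ mistakes, by predicting $1$ on the span of the positive examples seen so far. So its Littlestone dimension is $d$.

Let $\mathbf e=(0,1)$ be the unsatisfiable equation. A *subspace hypothesis* is the indicator of a linear subspace of $V$ that omits $\mathbf e$. For $3\le k<p$, these are exactly the members of $\mathrm{cl}_k(\mathrm{Lin}_{d,p})$:

- The positive set of a member of the closure contains $0$, omits $\mathbf e$, and is closed under addition. Since $p$ is prime, it is a subspace.
- A subspace that omits $\mathbf e$ is a solvable system. A random solution satisfies any given equation outside it with probability at most $1/p$, so some solution violates any $k$ such equations.

### 4.2 Intuition and Proof Outline

RRPM pays for $d$ ranks, each with a noise range of about $(d\log n)/\varepsilon$. One might hope to save by letting these ranges overlap, or by correlating the noise. The proof shows that neither helps.

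1. Whatever $Z$ is, the smallest penalty at which $r$ random equations can be satisfied almost always lies in an interval $[\mu_r,\mu_{r+1}]$. These intervals have disjoint interiors.
2. Accuracy forces about $d/2$ of the intervals to fit into a range of length $O(\alpha n)$. A typical one therefore has length $O(\alpha n/d)$.
3. Inside one short interval, we set up $\Omega(d)$ successive choices among incompatible equations. A typical choice can be decided by adding $O(\alpha n/d^2)$ examples. Privacy requires this number to be $\Omega(\log(1/\alpha)/\varepsilon)$.

### 4.3 The Main Theorem

**Theorem 3.** *There are absolute constants $c,\alpha_0>0$ such that the following holds. Let $d\ge4$, $n\ge d/(\alpha_0\varepsilon)$ and $\delta\le1/n$, and let $p\ge10^6(4n)^d/\delta$ be prime. Suppose an $(\varepsilon,\delta)$-differentially private pERM over any set of subspace hypotheses is $\alpha$-accurate for $\mathrm{Lin}_{d,p}$, where $0<\alpha\le\alpha_0$. Then*
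$$\alpha n\ge c\cdot\frac{d^2\ln(1/\alpha)+d\ln(\varepsilon/\delta)}\varepsilon.$$

*Proof.* The constant $c$ will not depend on $\alpha_0$. It suffices to treat the case $\alpha n\ge d/\varepsilon$. Otherwise, raise $\alpha$ to $d/(\varepsilon n)\le\alpha_0$. The conclusion for this value implies $1\ge cd\ln(1/\alpha_0)$, which is false when $\alpha_0$ is small.

Shift $Z$ so that its smallest coordinate is $0$. All our examples have label $1$, and we say that $g$ *satisfies* $x$ if $g(x)=1$. We pad datasets to size $n$ with the equation $0\in V$, which every hypothesis satisfies. The pERM then minimizes the *score* of $g$: its penalty $Z_g$ minus the number of non-padding examples it satisfies. Define
$$m(x_1,\dots,x_r)=\min\{Z_g:g\text{ satisfies }x_1,\dots,x_r\},$$
with $\min\emptyset=\infty$. This depends only on the span of the $x_i$, and cannot decrease when an equation is added. Put $\gamma=p^{-1/2}\le10^{-3}(2\sqrt n)^{-d}$.

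**Lemma 5.** *For each fixed $Z$ there are $0=\mu_0\le\mu_1\le\cdots\le\infty$ such that, for independent uniform $x_1,\dots,x_r\in V$,*
$$\Pr[m(x_1,\dots,x_r)<\mu_r]\le\gamma\qquad\text{and}\qquad\Pr[m(x_1,\dots,x_r)>\mu_{r+1}]\le\gamma.$$

*Proof.* Let $\mu_r$ be the least $z\in[0,\infty]$ with $\Pr[m(x_1,\dots,x_r)\le z]\ge\gamma$. These numbers are nondecreasing, and the first inequality holds by definition.

For the second, let $X$ be the matrix with columns $x_1,\dots,x_{r+1}$. Let $f(X)$ indicate that $m(x_1,\dots,x_{r+1})\le\mu_{r+1}$, and let $\pi\ge\gamma$ be its mean. Put $\bar f=\mathbb E[f\mid x_1,\dots,x_r]$.

Expand $f$ in the additive characters of the space of matrices, which are indexed by matrices $Y$ of the same shape. Passing from $f$ to $\bar f$ keeps exactly the coefficients for which the last column of $Y$ is zero. Since $f$ depends only on the column span, $f(XA)=f(X)$ for every invertible $A$. Hence also $\hat f(YA)=\hat f(Y)$ for every invertible $A$. Averaging over a uniform invertible $A$ gives
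$$\mathrm{Var}(\bar f)=\sum_{Y\ne0}|\hat f(Y)|^2\,\Pr_A[\text{the last column of }YA\text{ is }0]\le\frac{\mathrm{Var}(f)}p\le\frac\pi p.$$
Here we used that the last column of $A$ is a uniform nonzero vector, and that the kernel of $Y$ is a proper subspace.

If $m(x_1,\dots,x_r)>\mu_{r+1}$, then $\bar f=0$. By Chebyshev's inequality, this has probability at most $1/(p\pi)\le\gamma$. ∎

Set $s=\lfloor d/4\rfloor$ and $\rho=200\alpha n$. The next lemma is our only use of accuracy.

**Lemma 6.** *With probability at least $0.48$ over $Z$, we have $\mu_{2s}\le\rho$.*

*Proof.* Draw $x_1,\dots,x_d$ uniformly. Their left-hand sides are linearly independent with probability at least $1-2/p$, and then the system is solvable.

If the algorithm is a minimizer, give it $\lfloor2\alpha n/d\rfloor+1$ copies of each $x_i$. This is at most $3\alpha n$ examples before padding. If it is a PAC learner, use the distribution with mass $2\alpha/d$ on each $x_i$ and the rest on padding. By Markov's inequality, the sample then has at most $\rho$ non-padding examples with probability at least $0.99$.

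In either case, an accurate output satisfies at least $d/2\ge2s$ of the $x_i$. Its penalty is at most the number of non-padding examples, by comparison with a hypothesis of penalty $0$. So with probability at least $0.49-2/p$, some $2s$ of the equations have $m$-value at most $\rho$. By Lemma 5, every such subset has $m$-value at least $\mu_{2s}$, except with probability $2^d\gamma\le10^{-3}$. ∎

**Finding a short interval.** Put $w=\lceil200\rho/s\rceil$, so that $w=O(\alpha n/d)$. Call an index $R\in\{s,\dots,2s-1\}$ *flat* if
$$\mu_{R+1}-\mu_r<w(R-r)\qquad\text{for all }0\le r<R.\tag{1}$$

Suppose $\mu_{2s}\le\rho$. Take the largest non-flat $R$ and a witness $r$. Then $\mu_{R+1}-\mu_r\ge\frac w2(R+1-r)$. Charge the indices $r,\dots,R$ to this increase, and repeat with the largest non-flat index below $r$. The increases used do not overlap, so at most $2\rho/w\le s/100$ indices are non-flat. From now on, let $R$ be uniform in $\{s,\dots,2s-1\}$.

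**Many competing solutions.** Let $B=\lfloor\alpha^{-1/2}\rfloor\le\sqrt n$ and $\Sigma=\{0,\dots,B-1\}\subseteq\mathbb F_p$. Draw fresh uniform $x_1,\dots,x_R$, and call the equations $x_i+t\mathbf e$, for $t\in\Sigma$, the *$i$-th group*. A subspace hypothesis satisfies at most one equation in each group, since it omits $\mathbf e$. For $u\in\Sigma^R$, write
$$M(u)=m(x_1+u_1\mathbf e,\dots,x_R+u_R\mathbf e).$$
Let $\mathcal E$ be the event that all of the following hold:

- $\mu_{2s}\le\rho$, and $R$ is flat.
- For each $r\le R$, every choice of $r$ equations from distinct groups has $m$-value at least $\mu_r$.
- $M(u)\le\mu_{R+1}$ for every $u\in\Sigma^R$.

Equations from distinct groups are independent and uniform. By Lemma 5, the last two conditions fail with probability at most $2(B+1)^R\gamma\le0.01$. Hence $\Pr[\mathcal E]\ge0.46$.

For a prefix $v\in\Sigma^j$, let $M(v)$ be the minimum of $M(u)$ over all extensions $u$ of $v$. Choose $j\in\{0,\dots,R-1\}$, then $v\in\Sigma^j$, then $t\in\Sigma$, all uniformly. The gap $M(vt)-M(v)$ is nonnegative, and its expectations for the different values of $j$ telescope. So for each outcome in $\mathcal E$,
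$$\mathbb E_{j,v,t}[M(vt)-M(v)]=\frac{\mathbb E_uM(u)-\min_uM(u)}R\le\frac{\mu_{R+1}-\mu_R}R<\frac ws.$$
The last step is (1) with $r=R-1$. Let $a=\lfloor100w/s\rfloor+1$. By Markov's inequality, with probability at least $0.45$ both $\mathcal E$ holds and
$$M(vt)-M(v)<a.\tag{2}$$

**The first term.** Let $S$ contain $w$ copies of $x_i+v_i\mathbf e$ for each $i\le j$, and $w$ copies of every equation in each later group. Let $S'$ contain, in addition, $a$ copies of $z=x_{j+1}+t\mathbf e$. Before padding, both have size at most $wRB+a=O(\sqrt\alpha\,n)$. This is at most $n$ when $\alpha_0$ is small.

Suppose $\mathcal E$ and (2) hold. On $S'$, a hypothesis attaining $M(vt)$ has score $M(vt)-wR-a$. Consider any hypothesis that violates $z$, and let $r$ be the number of groups in which it satisfies an equation of $S$.

- If $r<R$, its score is at least $\mu_r-wr>\mu_{R+1}-wR\ge M(vt)-wR$, by (1).
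- If $r=R$, its score is at least $M(v)-wR>M(vt)-wR-a$, by (2).

So the output on $S'$ satisfies $z$ with probability at least $0.45$.

The dataset $S$ is independent of $t$, so the output on $S$ satisfies $z$ with probability at most $1/B$. Also $\delta/\varepsilon\le1/(\varepsilon n)\le\alpha\le1/B$. Lemma 1 now gives $a\ge\ln(B/8)/\varepsilon$. For small $\alpha_0$ this is at least $2$, and so
$$\frac{100w}s\ge a-1\ge\frac{\ln(B/8)}{2\varepsilon}.$$
Since $w/s=O(\alpha n/d^2)$, we obtain $\alpha n=\Omega(d^2\ln(1/\alpha)/\varepsilon)$.

**The second term.** Now let $S'$ contain $w$ copies of each of $x_1,\dots,x_R$, and let $S$ replace the copies of $x_R$ by padding. On $\mathcal E$, inequality (1) shows as above that the output on $S'$ satisfies all $R$ equations. The output on $S$ is a proper subspace that is independent of $x_R$. It therefore satisfies $x_R$ with probability at most $1/p\le\delta/\varepsilon$.

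Lemma 1 gives $w\ge\varepsilon^{-1}\ln(\varepsilon/(8\delta))$. As $\varepsilon/\delta\ge1/\alpha_0$, this yields $\alpha n=\Omega(d\ln(\varepsilon/\delta)/\varepsilon)$. Averaging the two bounds proves the theorem. ∎

To compare with Theorem 1, take $k=n$ large, $n\ge(d/\varepsilon)^3$ and $n^{-d}\le\delta\le1/n$. If $\alpha\le n^{-1/6}$, Theorem 3 gives $\alpha=\Omega(d^2\log n/(\varepsilon n))$. If $\alpha>n^{-1/6}$, the same bound holds because $d^2/\varepsilon\le n^{2/3}$. So in this range RRPM is optimal up to a constant factor.

### 4.4 A Better Learner That Is Not a pERM

The difficulty in Theorem 3 comes from the form of the algorithm. Another private algorithm with the same outputs avoids it.

**Theorem 4.** *For $\delta\le1/n$ and every prime $p$, there is an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-minimizer for $\mathrm{Lin}_{d,p}$ that outputs subspace hypotheses and has*
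$$\alpha=O\left(\frac{1+d\log(1/\delta)+\log(1/\beta)}{\varepsilon n}\right).$$

*Proof.* Let $\kappa=\varepsilon/2$. For a subspace $F$, let $\mathrm{pos}(F)$ and $\mathrm{neg}(F)$ count the positive and negative examples that lie in $F$. Give each subset $T$ of the positive examples, with span $F$, the weight
$$\kappa^{|T|}\,\delta^{\dim F}\,(1+\kappa)^{-\mathrm{neg}(F)}$$
if $\mathbf e\notin F$, and weight $0$ otherwise. Repeated examples count as distinct elements. Sample $T$ in proportion to its weight and output its span. Write $P_S$ for the output distribution.

*Privacy.* Adding a negative example multiplies each weight by $1$ or $(1+\kappa)^{-1}$. Adding a positive example $x$ keeps the old weights and creates the sets $T\cup\{x\}$. If $x$ is in the span of $T$, the new set has the same span and $\kappa$ times the weight of $T$. Otherwise it has at most $\kappa\delta$ times that weight. So for any example $z$,
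$$P_{S+z}(\Omega)\le(1+\kappa)P_S(\Omega)+\kappa\delta\qquad\text{and}\qquad P_S(\Omega)\le(1+\kappa)P_{S+z}(\Omega).$$
Together these give $(\varepsilon,\delta)$-privacy under replacement.

*Accuracy.* Let $n_+$ be the number of positive examples, so that $\mathrm{pos}(F)-\mathrm{neg}(F)=n_+-L_S(F)$. Let $L^*$ be the optimal loss. The subsets of the positive examples satisfied by an optimal $\theta$ have total weight at least $\delta^d(1+\kappa)^{n_+-L^*}$.

Every $T$ contains a basis $T_0$ of its span $F$. The sets with a given basis $T_0$ have total weight at most $(\kappa\delta)^{|T_0|}(1+\kappa)^{n_+-L_S(F)}$. Moreover, $\sum_{T_0}(\kappa\delta)^{|T_0|}\le(1+\kappa\delta)^n\le e$. Therefore
$$\Pr[L_S(F)>L^*+\alpha n]\le e\,\delta^{-d}(1+\kappa)^{-\alpha n}.\qquad∎$$

## 5 A Barrier Without the Closure

We now show that a pERM over $\mathcal H$ itself may be unable to exploit a small Littlestone dimension. The idea is to let single examples cut out pseudorandom sets of hypotheses of many different sizes. Each size then plays the role that a rank played in Section 4.

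**Theorem 5.** *There are absolute constants $c,\alpha_0>0$ such that for every sufficiently large $\ell$ there is a class $\mathcal H$ of size $N=2^{3\ell}$ and Littlestone dimension at most $2$ with the following property. If $n\ge1/(\alpha_0\varepsilon)$ and $\delta\le1/n$, then every $\alpha$-accurate $(\varepsilon,\delta)$-differentially private pERM over $\mathcal H$ has*
$$\alpha\ge\min\left\{\alpha_0,\ \frac{c\log N}{\varepsilon n}\right\}.$$

*Proof.* Let $\mathbb F$ be the field of size $2^\ell$, and set $K=2^{20}$ and $J=\lfloor\ell/40\rfloor$. For $1\le j\le J$, fix additive subgroups $U_j\subseteq\mathbb F$ of size $K^{2j}$ and distinct nonzero $\omega_j\in\mathbb F$. For $t\ne0$, let
$$W_{j,t}=U_j\cdot(t,t^2,\omega_jt^3)\subseteq\mathbb F^3.$$
The domain consists of all cosets of these subgroups, together with one padding point that every hypothesis labels $1$. For each $u\in\mathbb F^3$ there is a hypothesis that labels a coset $1$ exactly when the coset contains $u$.

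Different pairs $(j,t)$ determine different lines through the origin, so two distinct cosets share at most one element. Two distinct positive cosets thus identify $u$. This gives a mistake bound of $2$.

By a *random coset of scale $j$* we mean a uniform coset of $W_{j,t}$, for a uniform $t\ne0$.

**Lemma 7.** *Let $T\subseteq\mathbb F^3$ have density $\pi>0$. A random coset of scale $j$ meets $T$ with probability at most $\pi K^{2j}$, and misses $T$ with probability at most $4/(\pi K^{2j})$.*

*Proof.* The first claim is a union bound.

For the second, consider a nontrivial character $u\mapsto(-1)^{\mathrm{Tr}\langle y,u\rangle}$. It is trivial on $W_{j,t}$ exactly when $y_1t+y_2t^2+y_3\omega_jt^3$ lies in the trace dual of $U_j$, which has size $|\mathbb F|/K^{2j}$. This polynomial takes each value at most three times, so the event has probability at most $4/K^{2j}$ over $t$. By Parseval's identity, the density of $T$ within the random coset has variance at most $4\pi/K^{2j}$. Its mean is $\pi$, and Chebyshev's inequality finishes the proof. ∎

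Suppose $\alpha\le\alpha_0$. As before, we may assume $\alpha n\ge1$, because for large $\ell$ the conclusion rules out $\alpha=1/n$. Keep the normalization $\min Z=0$, the scores, the function $m$, and $\rho=200\alpha n$ from Section 4.

Sort the hypotheses by increasing penalty. For $1\le j\le J+1$, let $T_j$ be the first $NK^{1-2j}$ of them, and let $z_j$ be the largest penalty in $T_j$. Then $z_1\ge\dots\ge z_{J+1}\ge0$. By Lemma 7, except with probability $5/K$, a random coset $x$ of scale $j$ meets $T_j$ and misses $T_{j+1}$. In that case
$$z_{j+1}\le m(x)\le z_j.\tag{3}$$

Apply accuracy to a random coset $x$ of scale $1$, using $\lfloor\alpha n\rfloor+1$ copies of it for a minimizer, or mass $2\alpha$ for a PAC learner. As in Lemma 6, $m(x)\le\rho$ with probability at least $0.49$. So $z_2\le\rho$ with probability at least $0.48$.

Choose $j$ uniformly from $\{2,\dots,J\}$ and put $a=\lfloor100\rho/(J-1)\rfloor+1$. If $z_2\le\rho$, then $z_j-z_{j+1}<a$ except with probability $0.01$. Choose a uniform $t\ne0$ and $100$ distinct uniform cosets of $W_{j,t}$. All of them satisfy (3), except with probability $500/K<0.01$.

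Let $S$ contain $w=\lfloor\rho\rfloor+1$ positive copies of each of these cosets. Let $S'$ add $a$ copies of one of them, $x$, chosen uniformly. Both datasets fit into $n$ examples when $\alpha_0$ is small. On the events above, some hypothesis in $x$ has score at most $z_j-w-a$ on $S'$. Every hypothesis outside $x$ has score at least $\min\{0,z_{j+1}-w\}$, which is strictly larger.

So the output on $S'$ lies in $x$ with probability at least $0.46$. Since the cosets are disjoint, the output on $S$ lies in $x$ with probability at most $0.01$. Taking $\alpha_0\le0.01$ ensures $\delta/\varepsilon\le0.01$, and Lemma 1 gives $a\ge2/\varepsilon$. Hence $100\rho/(J-1)\ge1/\varepsilon$, which means $\alpha n=\Omega(\log N/\varepsilon)$. ∎

By Corollary 1, the same class has a proper private learner with expected error $O(\log(n/\delta)/(\varepsilon n))$, whatever $N$ is. That learner minimizes over the closure and rounds afterwards. Theorem 5 shows that the rounding cannot be absorbed into the perturbation.

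## 6 Conclusion and Open Questions

One random regularizer suffices to privately learn any Littlestone class, provided that we minimize over its closure. In the worst case, the resulting error is quadratic in the dimension.

Our lower bounds cover pERMs over a class or over its closure. They do not cover a pERM that may output arbitrary functions, and this is the main question we leave open:

> *Can a pERM over an unrestricted class of hypotheses privately learn every Littlestone class from a number of examples nearly linear in $d$?*

It would also be useful to know the optimal pERM error for each individual class. For the class of all functions on $d$ points, the exponential mechanism is already linear in $d$. We do not know which combinatorial property separates such classes from linear equations.

Finally, we make no claim of computational efficiency, and the barrier of [NRW19] limits what is possible with a black-box learning oracle. For which natural classes can the rank be expressed as a penalty that an existing solver can handle?

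## References

- [ADDST24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT 2024.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BCGS02] J. Balcázar, J. Castro, D. Guijarro, H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BS25] A. Block, A. Shetty. Small loss bounds for online learning separated function classes: a Gaussian process perspective. arXiv:2502.10292.
- [CF20] H. Chase, J. Freitag. Bounds in query learning. COLT 2020. arXiv:1904.10122.
- [CMS11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
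- [DS27] P. Dharangutte, A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
- [GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- [HW87] D. Haussler, E. Welzl. Epsilon-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- [KLNRS08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- [Lyu25] X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [NRVW20] S. Neel, A. Roth, G. Vietri, Z. S. Wu. Oracle efficient private non-convex optimization. ICML 2020.
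- [NRW19] S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS 2019. arXiv:1811.07765.
- [SST11] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NIPS 2011.
- [ZLHZ11] S. Zilles, S. Lange, R. Holte, M. Zinkevich. Models of cooperative teaching and learning. *JMLR*, 2011.
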